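\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\conv}{conv}

\title[iISS of bilinear hyperbolic systems]{Geometric characterization of integral input-to-state stability for bilinear hyperbolic systems under rank conditions}
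\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study bilinear symmetric hyperbolic systems in which the input multiplies derivatives of the state. On a compact manifold without boundary, we characterize integral input-to-state stability (iISS) by two conditions: the drift has no eigenvalue in the closed right half-plane, and energy decays at a uniform exponential rate along all rays that may switch between characteristic modes. Sufficiency is unconditional and yields a Lyapunov function $\ln(1+\ip{Px}{x})$. Necessity is proved under a Lie rank condition on the principal symbols and a spanning condition at multiple characteristics. Under these rank conditions we also determine the largest growth rate caused by integrable inputs and, for systems in a domain, find an obstruction to iISS that no boundary feedback can remove.
\end{abstract}

\maketitle

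\section{Introduction}

Stability of a control system is of practical use only if it survives disturbances. Input-to-state stability (ISS) \cite{Son89} expresses this requirement by a bound on the state in terms of the initial state and the amplitude of the input. Its integral variant (iISS) \cite{Son98,ASW00} replaces the amplitude by an energy, and is the appropriate notion when the input acts on the coefficients of a model. The basic fact here is a theorem of Sontag \cite{Son98}: a finite-dimensional bilinear system is iISS exactly when its drift matrix is Hurwitz.

In infinite dimensions (see the survey \cite{MiP20}) the corresponding question concerns systems
\begin{equation}\label{sys}
\dot x(t)=A_0x(t)+\sum_{r=1}^m u_r(t)A_rx(t)+Bu(t).
\end{equation}
Mironchenko and Ito \cite{MiI16} extended Sontag's theorem to Banach spaces when $A_1,\dots,A_m$ and $B$ are bounded. In Hilbert spaces, under further hypotheses, they obtained a Lyapunov function $\ln(1+\ip{Px}{x})$. Hosfeld, Jacob and Schwenninger \cite{HJS22} allowed unbounded input operators that are admissible with respect to Orlicz spaces, and Arora, Preu{\ss}ler and Schwenninger \cite{APS26} recently showed that $L^\infty$-admissibility suffices. In all these works the bilinear term is a perturbation of the drift, and exponential stability of the drift implies iISS.

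This paper treats hyperbolic systems in which $A_1,\dots,A_m$ have the same order as $A_0$, as happens when a disturbance changes the medium in which waves travel. The implication then fails. For instance, the system
\[
\partial_tx+\begin{pmatrix}1&u(t)\\u(t)&-1\end{pmatrix}\partial_yx=-a(y)x
\]
on a circle, with $\int a>0>\min a$, is exponentially stable for every constant input. Yet a smooth integrable input of arbitrarily small amplitude produces solutions with a positive Lyapunov exponent. Our aim is to find the theorem that replaces Sontag's.

The cause of the failure is that an input can move a high-frequency wave packet from one characteristic mode to another, in a time and at a cost that vanish as the frequency grows. We therefore introduce \emph{switched rays}, which may change their mode at any moment, and the largest growth rate $\gamma$ along them. The number $\gamma$ depends only on the symbol of $A_0$. For symmetric hyperbolic systems on a compact manifold without boundary, our main result (Theorem~\ref{thm:main}) reads
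\[
\eqref{sys}\text{ is iISS}\quad\Longleftrightarrow\quad A_0\text{ has no eigenvalue with }\re\lambda\ge0,\ \text{ and }\ \gamma<0.
\]
Sufficiency needs no further hypothesis and comes with a Lyapunov function of the form used in \cite{Son98,MiI16}. Necessity needs the rank conditions of Assumption~\ref{ass}. For a strictly hyperbolic drift they can be met by one scalar input. For an arbitrary drift, with characteristics of any variable multiplicity, they are met when the input ranges over a sufficiently large finite-dimensional family of perturbations.

Under the same conditions we compute the largest growth rate caused by integrable inputs (Theorem~\ref{thm:rate}). We also show that an undamped switched ray which stands still inside a domain excludes iISS, whatever is done at the boundary (Theorem~\ref{thm:nogo}). On an interval this leads to an explicit necessary and sufficient test for systems with real coefficients, constant principal part, a bounded input range, and separated strictly dissipative boundary conditions (Theorem~\ref{thm:interval}).

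Several ingredients have well-known origins. Without input, high-frequency growth is described by ordinary bicharacteristics in \cite{RaT75,KoT95}, and our rate formula is a counterpart of Lebeau's formula for damped waves \cite{Leb96}. Our Lyapunov function contains a compensator of the kind introduced by Shizuta and Kawashima \cite{ShK85}. It is known that time-dependent coefficients can resonate with high frequencies \cite{CDS79}, that spatially oscillating coefficients can trap waves \cite{CaZ02}, and that boundary couplings can make stability sensitive to small changes of the speeds \cite{BaC16,CoN15}. Turning a solution into the currently most expanding direction by a small perturbation is the idea of Millionshchikov's rotation method \cite{Mil69}. The contribution of this paper is the exact iISS criterion, including the treatment of crossing characteristics.

Section~\ref{sec:problem} describes the class of systems and the rank conditions. In Section~\ref{sec:lyap} we introduce switched rays and construct the Lyapunov function. Section~\ref{sec:main} shows that small inputs steer wave packets along switched rays, and derives the main theorems. An example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} lists what remains open. Three technical proofs are placed in the Appendix.

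We write $\R_+=[0,\infty)$. The comparison classes $\K$, $\K_\infty$, $\KL$ have their usual meaning \cite{MiP20}. Euclidean norms are denoted by $|\cdot|$, while $\|\cdot\|$ is the $L^2$-norm or the corresponding operator norm. A bounded self-adjoint operator $P$ is coercive if $\ip{Px}{x}\ge k\|x\|^2$ for some $k>0$. The Poisson bracket is $\{a,b\}=\partial_\xi a\cdot\partial_yb-\partial_ya\cdot\partial_\xi b$; it is taken entrywise when $a$ is a matrix and $b$ is a scalar. Constants $C$ may change from line to line.

\section{Problem formulation}\label{sec:problem}

Let $\Omega$ be a smooth compact Riemannian manifold without boundary, let $X=L^2(\Omega,\C^n)$, and let $X_\sigma$ be the Sobolev space of order $\sigma$. We call an $n\times n$ matrix $A$ of classical pseudodifferential operators of order one \emph{symmetric hyperbolic} if $A+A^*$ has order zero. Unless stated otherwise, $A_0,\dots,A_m$ in \eqref{sys} are symmetric hyperbolic, and $B:\R^m\to X$ is linear. We write
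\[
A_r=-i\cH_r+\cD_r,
\]
where $\cH_r$ and $\cD_r$ are formally self-adjoint, of orders one and zero. Their principal symbols $H_r(z)$ and $D_r(z)$, $z=(y,\xi)\in T^*\Omega\setminus0$, are Hermitian matrices, homogeneous in $\xi$ of degrees one and zero.

The main example is given, on a torus, by the differential operators
\begin{equation}\label{diff}
A_r=-\sum_{k=1}^dA_{rk}(y)\partial_{y_k}+M_r(y),\qquad A_{rk}=A_{rk}^*,
\end{equation}
with smooth coefficients. In this case $H_r=\sum_kA_{rk}\xi_k$ and $D_r=\frac12(M_r+M_r^*+\sum_k\partial_{y_k}A_{rk})$.

For $u\in\R^m$ put $A(u)=A_0+\sum_{r\ge1}u_rA_r$, and define $\cH(u)$, $\cD(u)$, $H(u,z)$, $D(u,z)$ in the same way. Inputs are piecewise continuous, right-continuous functions $u:\R_+\to\R^m$. By the energy method \cite[Chapter~7]{Tay11}, the equation $\dot x=A(u)x$ has a strongly continuous evolution family $\Phi_u(t,s)$, $t,s\ge0$, on every $X_\sigma$, and
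\begin{equation}\label{energy}
\|\Phi_u(t,s)\|_{X_\sigma\to X_\sigma}\le\exp\Big(C_\sigma\Big|\int_s^t(1+|u|)\Big|\Big).
\end{equation}
The solution of \eqref{sys} is $\phi(t,x_0,u)=\Phi_u(t,0)x_0+\int_0^t\Phi_u(t,s)Bu(s)\,ds$. In particular, $A_0$ and $A_0^*$ generate groups on every $X_\sigma$. Eigenvalues of $A_0$ always refer to the generator on $X$.

\begin{definition}
System \eqref{sys} is \emph{iISS} if there are $\beta\in\KL$, $\theta\in\K_\infty$ and $\mu\in\K$ such that
\begin{equation}\label{iiss}
\|\phi(t,x_0,u)\|\le\beta(\|x_0\|,t)+\theta\Big(\int_0^t\mu(|u(s)|)\,ds\Big)
\end{equation}
for all $x_0$, $u$ and $t\ge0$. It is \emph{locally ISS} if there are $\beta\in\KL$, $\theta\in\K_\infty$ and $R>0$ such that $\|\phi(t,x_0,u)\|\le\beta(\|x_0\|,t)+\theta(\sup|u|)$ whenever $\|x_0\|\le R$, $\sup|u|\le R$ and $t\ge0$.
\end{definition}

Let $S$ be the unit cosphere bundle of $\Omega$. Scalar functions on $S$ are extended to $T^*\Omega\setminus0$ as homogeneous functions of degree zero. We put $\F=\C$. If $D_0$ and all $H_r$ have real entries, one may take $\F=\R$ instead throughout the paper.

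The next assumption is used only in the necessity statements. It refers to an open set $S'\subset S$.

\begin{assumption}\label{ass}\
\begin{enumerate}
\item[(a)] For a dense set of $z\in S'$, the real Lie algebra generated by $iH_0(z),\dots,iH_m(z)$ contains $\mathfrak{su}(n)$.
\item[(b)] For every $z\in S'$ and every eigenspace $E\subset\F^n$ of $H_0(z)$, the compressions of the matrices $I,H_1(z),\dots,H_m(z)$ to $E$ span the real space of self-adjoint operators on $E$.
\end{enumerate}
\end{assumption}

The Lie algebra condition in (a) says that the iterated brackets span $\mathfrak{su}(n)$, so it holds on an open set.

\begin{remark}\label{rem:ass}
Condition (b) is automatic if the eigenvalues of $H_0$ are simple. For $n=2$ and $m=1$, condition (a) says that $H_0$ and $H_1$ fail to commute on a dense set. Both conditions hold, whatever $H_0$ is, if $I,H_1(z),\dots,H_m(z)$ span the self-adjoint matrices over $\F$ at every $z$. On a torus this is the case when $u$ ranges over all spatially constant self-adjoint perturbations of the matrices $A_{0k}$ in \eqref{diff}.
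\end{remark}

\section{Switched rays and Lyapunov functions}\label{sec:lyap}

Consider the compact set
\[
\E=\{(z,v)\in S\times\F^n:\ |v|=1,\ v\text{ is an eigenvector of }H_0(z)\}.
\]
For a Hermitian matrix $\rho$, let $\Xi(z)\rho$ be the tangent vector to $S$ at $z$ which acts on functions by $\psi\mapsto\tr(\rho\{H_0,\psi\}(z))$. If $v$ belongs to a simple eigenvalue $\lambda$, then $d\lambda=\ip{dH_0\,v}{v}$. Hence $\Xi(z)vv^*$ is the Hamiltonian vector field of $\lambda$, projected to $S$.

\begin{definition}
A \emph{switched ray} on $[0,T]$ consists of a Lipschitz curve $z:[0,T]\to S$ and a measurable matrix function $\rho$ such that, almost everywhere,
\[
\rho(t)\in\conv\{vv^*:(z(t),v)\in\E\},\qquad\dot z(t)=\Xi(z(t))\rho(t).
\]
Its \emph{gain} is $\int_0^T\tr(\rho(t)D_0(z(t)))\,dt$. A constant switched ray $(z,\rho)$ is a \emph{standing ray}, and $\tr(\rho D_0(z))$ is its \emph{rate}. The \emph{ray exponent} of $A_0$ is
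\begin{equation}\label{gamma}
\gamma=\inf_{\psi\in C^\infty(S,\R)}\ \max_{(z,v)\in\E}\ \big\langle\big(\{H_0,\psi\}(z)+D_0(z)\big)v,v\big\rangle.
\end{equation}
\end{definition}

For real symbols, the maximum in \eqref{gamma} is the same for $\F=\R$ and $\F=\C$. The formula is modelled on the one for Ma\~n\'e's critical value \cite{CIPP98}. Its geometric meaning is given by the following proposition, proved in Appendix~\ref{app:rays}.

\begin{proposition}\label{prop:rays}
The number $\gamma$ is finite. For every $T>0$ there is a switched ray on $[0,T]$ with gain at least $\gamma T$. For every $\eps>0$ there is $C_\eps$ such that, for all $T$, every switched ray on $[0,T]$ has gain at most $(\gamma+\eps)T+C_\eps$.
\end{proposition}

\begin{remark}\label{rem:gamma}
For $n=1$, $\gamma$ is the largest long-time average of $D_0$ along bicharacteristics. For constant coefficients on a torus, every $(z,v)\in\E$ starts a ray with constant $\xi$ and $\rho=vv^*$, so $\gamma=\max_\E\ip{D_0v}{v}$. If in addition $D_0\le0$, then $\gamma<0$ is the Shizuta--Kawashima condition that no eigenvector of $H_0$ lies in $\ker D_0$. Finally, if $\tr H_0\equiv0$, then $(z,I/n)$ is a standing ray for every $z$, with rate $\tr D_0(z)/n$.
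\end{remark}

\begin{definition}
A continuous function $W:X\to\R_+$ is an \emph{iISS Lyapunov function} if there are $\alpha_1,\alpha_2\in\K_\infty$, $\mu\in\K$ and a continuous positive definite function $\alpha$ such that, for all $x$ and $u$, we have $\alpha_1(\|x\|)\le W(x)\le\alpha_2(\|x\|)$ and
\[
\limsup_{t\downarrow0}\frac{W(\phi(t,x,u))-W(x)}t\le-\alpha(\|x\|)+\mu(|u(0)|).
\]
\end{definition}

Such a function implies iISS. For globally defined solutions, the proof of this fact in \cite[Proposition~1]{MiI16} uses only these inequalities along trajectories, so it applies to \eqref{sys}.

\begin{theorem}\label{thm:lyap}
Let $\gamma<0$, and let $A_0$ have no eigenvalue with $\re\lambda\ge0$. Then there are a coercive operator $P$, depending only on $A_0$, and $c,\kappa>0$ such that $V(x)=\ip{Px}{x}$ satisfies
\begin{equation}\label{Vdot}
\dot V\le-cV+\kappa|u|\big(V+\|B\|\sqrt V\big)
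\end{equation}
along every solution of \eqref{sys}. In particular, $W=\ln(1+V)$ is an iISS Lyapunov function.
\end{theorem}

\begin{proof}
Let $P$ be bounded and self-adjoint, and suppose that the forms $2\re\ip{Px}{A_rx}$, $x\in X_1$, extend to bounded forms $\ell_r$ on $X$. Then along every solution
\begin{equation}\label{identity}
\frac d{dt}\ip{Px}{x}=\ell_0(x)+\sum_{r\ge1}u_r\ell_r(x)+2\re\ip{Px}{Bu}.
\end{equation}
Indeed, the integrated identity holds when the initial state and the range of $B$ lie in $X_1$, and it extends by density and \eqref{energy}.

\emph{Step 1: high frequencies.} Choose $\psi$ for which the maximum in \eqref{gamma} is negative. Put $q=e^{2\psi}$ and $N=\{H_0,q\}+2qD_0$. Then $N(z)$ is negative definite on each eigenspace of $H_0(z)$. For fixed $z\in S$, let $\Pi_\lambda$ be the spectral projections of $H_0(z)$, and set
\[
Y_z=i\sum_{\lambda\ne\lambda'}\frac{\Pi_\lambda N(z)\Pi_{\lambda'}}{\lambda-\lambda'}.
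\]
This matrix is Hermitian, and $N(z)+i[H_0(z),Y_z]=\sum_\lambda\Pi_\lambda N(z)\Pi_\lambda<0$. The inequality persists near $z$ with the same matrix $Y_z$, and it is convex in $Y_z$. A partition of unity therefore gives a smooth Hermitian $Y$ on $S$ with
\[
N+i[H_0,Y]<0.
\]
Extend $Y$ homogeneously with degree $-1$. Let $P_0$ be the sum of a scalar self-adjoint operator with principal symbol $q$ and a self-adjoint operator of order $-1$ with principal symbol $Y$. Because the first summand is scalar, each $A_r^*P_0+P_0A_r$ has order zero. For $r=0$ its principal symbol is $N+i[H_0,Y]$.

By G\r{a}rding's inequality, adding a large multiple of $(1-\Delta)^{-1}$ makes $P_0$ coercive, and this does not affect the properties just listed. A second application of G\r{a}rding's inequality gives
\begin{equation}\label{garding}
2\re\ip{P_0x}{A_0x}\le-2c_0\|x\|^2+\|Kx\|^2,\qquad x\in X_1,
\end{equation}
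where $c_0>0$ and $K$ is a multiple of the compact operator $(1-\Delta)^{-1/2}$.

\emph{Step 2: exponential stability.} Let $V_0(x)=\ip{P_0x}{x}$. By \eqref{identity} and \eqref{garding}, there is $c_1>0$ with
\[
V_0(e^{A_0}x)\le e^{-c_1}V_0(x)+\int_0^1\|Ke^{tA_0}x\|^2dt.
\]
The integral tends to zero along weakly null sequences. Thus $e^{A_0}$ has essential norm less than one for the Hilbert norm $\sqrt{V_0}$, and the semigroup is quasi-compact. A quasi-compact semigroup whose generator has no eigenvalue with $\re\lambda\ge0$ is exponentially stable \cite[Theorem~V.3.7]{EnN00}.

\emph{Step 3: low frequencies.} Choose $\tau$ with $\|Ke^{\tau A_0}\|^2\le c_0$, and put
\begin{equation}\label{P1}
P_1=\int_0^\tau e^{tA_0^*}K^*Ke^{tA_0}dt,\qquad P=P_0+P_1.
\end{equation}
Then $P$ is coercive, and $2\re\ip{P_1x}{A_0x}=\|Ke^{\tau A_0}x\|^2-\|Kx\|^2$. Together with \eqref{garding} this gives $\ell_0(x)\le-c_0\|x\|^2$. Since $\tau$ is finite, $P_1$ maps $X$ boundedly into $X_1$. Therefore
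\[
|\ip{P_1x}{A_rx}|\le\|P_1x\|_{X_1}\|A_rx\|_{X_{-1}}\le C\|x\|^2.
\]
So all forms $\ell_r$ are bounded, and \eqref{identity} gives \eqref{Vdot}. Finally, $\dot W\le-cV/(1+V)+\kappa(1+\|B\|)|u|$.
\end{proof}

\section{\textup{i}ISS of bilinear hyperbolic systems}\label{sec:main}

\subsection{Steering of wave packets}

A switched ray may stay in the set where eigenvalues cross, and geometric optics is not available there. We first use small inputs to replace it by a curve that meets only simple eigenvalues.

\begin{definition}
A \emph{broken bicharacteristic} consists of times $0=t_0<\dots<t_N=T$, vectors $u^0,\dots,u^{N-1}\in\R^m$, and a continuous curve $\zeta:[0,T]\to T^*\Omega\setminus0$. On each $[t_k,t_{k+1}]$ the curve follows the Hamiltonian flow of an eigenvalue $\lambda_k$ of $H(u^k,\cdot)$ which is simple along this arc. If $v_k(t)$ is the corresponding unit eigenvector at $\zeta(t)$, the \emph{gain} is
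\[
\sum_k\int_{t_k}^{t_{k+1}}\ip{D(u^k,\zeta(t))v_k(t)}{v_k(t)}\,dt.
\]
\end{definition}

\begin{lemma}\label{lem:track}
Let a switched ray $(z,\rho)$ on $[0,T]$ with gain $G$ lie in an open set on which Assumption~\ref{ass} holds, and let $\eps>0$. There is a broken bicharacteristic with $|u^k|\le\eps$ and gain at least $G-\eps$, whose projection to $S$ is uniformly $\eps$-close to $z$, and such that the Lie algebra condition in Assumption~\ref{ass}(a) holds at every $\zeta(t_k)$.
\end{lemma}

The proof is in Appendix~\ref{app:track}. We now show that solutions can follow such a curve without loss at the break points.

\begin{proposition}\label{prop:packet}
Under the hypotheses of Lemma~\ref{lem:track}, let $O\subset\Omega$ be an open set containing the projection of the ray to $\Omega$. For small $h>0$ there are piecewise constant inputs $u_h$ with $|u_h|\le\eps$, and $g_h\in C_c^\infty(O,\C^n)$ with $\|g_h\|=1$, with the following property. If $f_h$ is bounded in $L^\infty(0,T;X)$ and vanishes on $O$, then the solutions of
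\[
\dot x_h=A(u_h)x_h+f_h,\qquad x_h(0)=g_h,
\]
satisfy $\liminf_{h\to0}\|x_h(T)\|\ge e^{G-\eps}$. The inputs can also be chosen in $C_c^\infty((0,T),\R^m)$.
\end{proposition}

\begin{proof}
We use the semiclassical calculus \cite[Chapters~5 and~14]{Zwo12}. Let $\Psi$ be the algebra of matrix semiclassical operators whose symbols have an expansion in powers of $h$ supported in a compact subset of $T^*\Omega\setminus0$. Its elements are smoothing and are bounded on $X$ uniformly in $h$. It is stable under multiplication by $h\cH_r$ and $\cD_r$, which act with principal symbols $H_r$ and $D_r$. An element with zero principal symbol lies in $h\Psi$. For scalar $\varphi$, the operator $i[\cH_r,\Op_h(\varphi)]$ belongs to $\Psi$ and has principal symbol $\{H_r,\varphi\}$.

Every bounded family $w_h$ in $X$ has a subsequence along which
\[
\ip{Qw_h}{w_h}\to\int\tr(a\,d\nu)\quad\text{for all }Q\in\Psi\text{ with principal symbol }a.
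\]
Here $\nu$ is a measure with positive semidefinite matrix values, whose total trace is at most the lower limit of $\|w_h\|^2$ along the subsequence. For a unit vector $v$, we call $\ip{\nu(\{\zeta\})v}{v}$ the \emph{mass at} $(\zeta,v)$.

Take a broken bicharacteristic from Lemma~\ref{lem:track} which lies over $O$. The solutions $x_h$ are bounded by \eqref{energy}. If $Q(t)$ is a bounded family in $\Psi$, piecewise smooth in $t$, whose principal symbols are supported over a compact subset of $O$, then
\begin{equation}\label{observable}
\frac d{dt}\ip{Qx_h}{x_h}=\big\langle\big(\dot Q+i[\cH(u_h),Q]+\cD(u_h)Q+Q\cD(u_h)\big)x_h,x_h\big\rangle+O(h),
\end{equation}
because $Qf_h$ and $Q^*f_h$ are $O(h)$.

\emph{Step 1: propagation.} This step is the usual transport law for a simple eigenvalue, cf.\ \cite{GMMP97}; we prove the local form that we need. Suppose that the input equals $u^k$ during a time $t_{k+1}-t_k+O(h)$. We omit $k$ and $u^k$ from the notation for operators and symbols. Let $\Pi$ be the eigenprojection of $\lambda$ near the arc. Let $\varphi_t$ be a scalar solution of
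\begin{equation}\label{transport}
\partial_t\varphi+\{\lambda,\varphi\}+2\tr(\Pi D)\varphi=0,\qquad t_k\le t\le t_{k+1},
\end{equation}
with small support around $\zeta(t)$. Choose a cutoff $\chi$, compactly supported where $\lambda$ is simple and equal to one near the supports of all $\varphi_t$. Let $Z_0\in\Psi$ be self-adjoint with principal symbol $\chi\Pi$, and put $Z=3Z_0^2-2Z_0^3$. Then
\[
Z^2-Z=(Z_0^2-Z_0)^2(4Z_0^2-4Z_0-3)
\]
is $O(h^2)$ microlocally near these supports. The principal symbol of $Z$ commutes with $H$, so $i[\cH,Z]\in\Psi$. Let $b$ be its principal symbol. Commuting $Z^2-Z$ with $\cH$ gives $b\Pi+\Pi b=b$ near the supports, and hence $\Pi b\Pi=0$ there.

For $Q_0=Z\Op_h(\varphi_t)Z$, the operator in parentheses in \eqref{observable} has principal symbol
\[
R=(\partial_t\varphi)\Pi+\Pi\{H,\varphi\}\Pi+\varphi(b\Pi+\Pi b+D\Pi+\Pi D).
\]
Clearly $(I-\Pi)R(I-\Pi)=0$. Since $\Pi\{H,\varphi\}\Pi=\{\lambda,\varphi\}\Pi$, equation \eqref{transport} gives $\Pi R\Pi=0$. Let $F$ be the inverse of $H-\lambda$ on $\ker\Pi$, extended by zero, and put $Y=i(FR\Pi-\Pi RF)$. Then $i[H,Y]=-R$. For $Q=Q_0+h\Op_h(Y)$, the right-hand side of \eqref{observable} is therefore $O(h)$.

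Consequently, the measures $\nu$ and $\nu'$ of $x_h$ at the beginning and at the end of this stage satisfy
\[
\int\varphi_{t_{k+1}}\tr(\Pi\,d\nu')=\int\varphi_{t_k}\tr(\Pi\,d\nu).
\]
Let $\varphi_{t_k}$ decrease to the indicator function of $\zeta(t_k)$. By \eqref{transport}, the final mass at $(\zeta(t_{k+1}),v_k(t_{k+1}))$ equals the initial mass at $(\zeta(t_k),v_k(t_k))$ multiplied by $\exp\big(2\int_{t_k}^{t_{k+1}}\ip{Dv_k}{v_k}dt\big)$.

\emph{Step 2: change of mode.} Let $n\ge2$, as there is nothing to do for $n=1$. At $\zeta(t_k)$, $1\le k<N$, the matrices $-iH(u,\zeta(t_k))$ with $|u|\le\eps$ generate $\mathfrak{su}(n)$ or $\mathfrak u(n)$. If a set generates the Lie algebra of a compact connected Lie group, then every group element is a finite product of exponentials of nonnegative multiples of its members \cite{JuS72}. Hence there is a piecewise constant function $\tilde u$ on some interval $[0,L]$, with $|\tilde u|\le\eps$, for which the solution of
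\[
\partial_s\Gamma(s,z)=-iH(\tilde u(s),z)\Gamma(s,z),\qquad\Gamma(0,z)=I,
\]
satisfies $\Gamma(L,\zeta(t_k))v_{k-1}(t_k)=v_k(t_k)$.

Starting at any time $t'$, apply the input $\tilde u(s)$, $s=(t-t')/h$, during the time $hL$. For a matrix symbol $a$ supported near $\zeta(t_k)$, put $Q(t)=\Op_h(\Gamma(s)a\Gamma(s)^*)$. The terms of order $1/h$ in \eqref{observable} cancel, so $\ip{Qx_h}{x_h}$ changes by $O(h)$ during this stage. As $\Gamma$ is unitary, the measures before and after satisfy $\nu'=\Gamma(L)\nu\Gamma(L)^*$ near $\zeta(t_k)$. Thus the final mass at $(\zeta(t_k),v_k(t_k))$ equals the initial mass at $(\zeta(t_k),v_{k-1}(t_k))$.

\emph{Step 3: concatenation.} Let $u_h=u^k$ on $[t_k,t_{k+1})$, except that for $k\ge1$ this interval begins with the input from Step~2. In local coordinates around $\zeta(0)=(y_0,\xi_0)$, let
\begin{equation}\label{coherent}
e_h(y)=c_h\chi_0(y)\exp\Big(\frac{i(y-y_0)\cdot\xi_0}h-\frac{|y-y_0|^2}{2h}\Big),
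\end{equation}
where $\chi_0\in C_c^\infty(O)$ equals one near $y_0$ and $c_h$ normalizes the $L^2$-norm. The family $g_h=e_hv_0(0)$ has mass one at $(\zeta(0),v_0(0))$. Take a subsequence which realizes the lower limit of $\|x_h(T)\|$ and along which the measures exist at the ends of all stages. By Steps~1 and~2, the final mass is at least $e^{2(G-\eps)}$. This proves the estimate.

Finally, $u_h$ can be replaced by an input in $C_c^\infty((0,T),\R^m)$ with the same bound and at $L^1$-distance at most $h^2$. Since $[\cH_r,Q]=O(1/h)$, this changes the time integral of \eqref{observable} by $O(h)$, and the proof is unaffected.
\end{proof}

\subsection{Systems without boundary}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold on $S$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] System \eqref{sys} is iISS.
\item[(ii)] System \eqref{sys} is locally ISS.\item[(iii)] $A_0$ has no eigenvalue with $\re\lambda\ge0$, and $\gamma<0$.
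\item[(iv)] System \eqref{sys} has an iISS Lyapunov function $\ln(1+\ip{Px}{x})$ with $P$ coercive.
\end{enumerate}
Statement (iii) implies the other three without Assumption~\ref{ass}.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lyap} gives (iii)$\Rightarrow$(iv), and (iv) implies (i). If $\kappa\sup|u|\le c/2$, then \eqref{Vdot} gives $\dot V\le-\frac c4V+C|u|^2$. Hence (iii) also implies (ii).

By Propositions~\ref{prop:rays} and~\ref{prop:packet}, for all $T,\eps>0$ we have
\begin{equation}\label{lower}
\sup\big\{\|\Phi_u(T,0)\|:\ u\in C_c^\infty((0,T),\R^m),\ |u|\le\eps\big\}\ge e^{\gamma T}.
\end{equation}
Assume (i). Since $\Phi_u(T,0)x_0=\phi(T,x_0,u)-\phi(T,0,u)$, the left-hand side of \eqref{lower} is at most $\beta(1,T)+2\theta(T\mu(\eps))$. Letting $\eps\to0$ gives $e^{\gamma T}\le\beta(1,T)$ for every $T$, so $\gamma<0$. Under (ii), the same argument gives $Re^{\gamma T}\le\beta(R,T)$. In both cases all solutions with $u=0$ tend to zero, which excludes eigenvalues with $\re\lambda\ge0$.
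\end{proof}

Only smooth inputs occur in \eqref{lower}. The theorem is therefore unchanged if iISS is defined with bounded continuous inputs, as in \cite{MiI16}. Note also that (iii) does not involve the input operators. This gives a statement with no hypothesis on the characteristics of the drift.

\begin{corollary}
Let $A_0$ be any symmetric hyperbolic operator on $\Omega$. System \eqref{sys} is iISS for every $m$, every $B$ and all symmetric hyperbolic $A_1,\dots,A_m$ if and only if (iii) holds.
\end{corollary}

\begin{proof}
For necessity take $A_r=-iE_r(1-\Delta)^{1/2}$, where the $E_r$ form a basis of the Hermitian matrices, and use Remark~\ref{rem:ass}.
\end{proof}

If $A_1,\dots,A_m$ are bounded, Gronwall's inequality shows that an integrable input cannot raise the growth rate of the system. In our setting it can, and the next result gives the exact rate.

\begin{theorem}\label{thm:rate}
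Let $s_0\in[-\infty,\infty)$ be the supremum of the real parts of the eigenvalues of $A_0$, and put $\omega_*=\max\{s_0,\gamma\}$. For every $\omega>\omega_*$ there are $C,\kappa>0$ such that, for all inputs,
\begin{equation}\label{rate}
\|\Phi_u(t,s)\|\le C\exp\Big(\omega(t-s)+\kappa\int_s^t|u|\Big),\qquad t\ge s.
\end{equation}
If Assumption~\ref{ass} holds on $S$, then for every $\eps>0$ there is a smooth input with $\sup|u|+\int_0^\infty|u|\le\eps$ such that
\[
\limsup_{t\to\infty}\frac1t\ln\|\Phi_u(t,0)x_0\|=\omega_*
\]
for all $x_0$ in a residual subset of $X$.
\end{theorem}

\begin{proof}
Estimate \eqref{rate} follows from Theorem~\ref{thm:lyap}, applied to $A_0-\omega$ with $B=0$. It bounds the upper limit by $\omega_*$ for every integrable input. By the Banach--Steinhaus theorem, applied to the families $e^{-(\omega_*-1/j)t}\Phi_u(t,0)$ for $j=1,2,\dots$, it remains to find $u$ with $\limsup_{t\to\infty}t^{-1}\ln\|\Phi_u(t,0)\|\ge\omega_*$.

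If $\omega_*=s_0$, take $u=0$. Otherwise put $\tau_0=0$, $T_k=1+k\tau_{k-1}$ and $\tau_k=\tau_{k-1}+T_k$. By \eqref{lower}, we can choose $u$ on each $(\tau_{k-1},\tau_k)$ smooth, compactly supported, bounded by $\eps2^{-k}/(1+T_k)$, and such that $\|\Phi_u(\tau_k,\tau_{k-1})\|\ge\frac12e^{\gamma T_k}$. The backward estimate in \eqref{energy} gives
\[
\|\Phi_u(\tau_k,0)\|\ge\tfrac12e^{\gamma T_k-C\tau_{k-1}}.
\]
The claim follows because $\tau_{k-1}/\tau_k\to0$.
\end{proof}

For systems with irreducible symbols, our standing hypothesis of symmetry is itself forced by iISS, up to a change of variables. The proof is in Appendix~\ref{app:sym}.

\begin{proposition}\label{prop:sym}
Let $A_0,\dots,A_m$ be arbitrary first-order matrix differential operators on $\Omega$ with smooth coefficients and principal symbols $-iH_r$. Suppose that, for each $z\in S$, the matrices $H_r(z)$ have no common nontrivial invariant subspace in $\C^n$. Suppose also that each $A(u)$ has an extension generating a $C_0$-semigroup on $X$, and that \eqref{iiss} holds for piecewise constant inputs. Then there is an invertible pseudodifferential operator $F$ of order zero such that all $FA_rF^{-1}$ are symmetric hyperbolic.
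\end{proposition}

\subsection{Systems with boundary}

Proposition~\ref{prop:packet} is local. It therefore gives a necessary condition for iISS that is independent of boundary conditions and controllers.

\begin{theorem}\label{thm:nogo}
Let $A_0,\dots,A_m$ be operators \eqref{diff} on an open set $O\subset\R^d$, let $B:\R^m\to L^2(O,\C^n)$ be linear, and let $\bar u>0$. Suppose that to every $x_0\in C_c^\infty(O,\C^n)$ and every piecewise constant input with $|u|\le\bar u$ there is assigned a function in $C(\R_+,L^2(O,\C^n))$ which starts at $x_0$ and solves \eqref{sys} in $O$ in the sense of distributions. Suppose that these functions satisfy \eqref{iiss} in the norm of $L^2(O,\C^n)$.

Then there is $c>0$ such that every standing ray over $O$, in a neighborhood of which Assumption~\ref{ass} holds, has rate at most $-c$.
\end{theorem}

\begin{proof}
Take such a ray, over a point $y_0$ and with rate $g$. Let $\chi\in C_c^\infty(O,[0,1])$ have small support and equal one on a neighborhood $O'$ of $y_0$. After cutting off the coefficients away from the support of $\chi$, we may regard the $A_r$ as operators on a torus. Apply Proposition~\ref{prop:packet} there, with $O'$, any $T$, and $\eps\le\bar u$. Let $x_h$ be the function assigned to $g_h$ and $u_h$. By \eqref{iiss}, it is bounded on $[0,T]$ uniformly in $h$. The function
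\[
w_h(t)=\chi x_h(t)-\int_0^t\Phi_{u_h}(t,s)\chi Bu_h(s)\,ds
\]
solves $\dot w_h=A(u_h)w_h+[\chi,A(u_h)]x_h$ on the torus, and $w_h(0)=g_h$. The commutator is a bounded multiplication operator which vanishes on $O'$. Hence
\[
e^{gT-\eps}\le\liminf_{h\to0}\|w_h(T)\|\le\beta(1,T)+\theta(T\mu(\eps))+C_T\eps.
\]
Letting $\eps\to0$ gives $e^{gT}\le\beta(1,T)$. It remains to fix $T$ with $\beta(1,T)<1$.
\end{proof}

\begin{remark}
The assignment in Theorem~\ref{thm:nogo} need not be linear, time-invariant or causal. For example, let Assumption~\ref{ass} hold, let $\tr H_0\equiv0$, and let $\tr D_0\ge0$ at one interior point. By Remark~\ref{rem:gamma}, no boundary controller achieves iISS, even if it knows the disturbance in advance.

The theorem also holds if only real initial states are allowed. Indeed, $\re g_h$ has mass $1/4$ at $(\zeta(0),v_0(0))$, so the proof gives $\frac12e^{gT}\le\beta(1,T)$.
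\end{remark}

On an interval with strictly dissipative boundary conditions, standing rays and eigenvalues are the only obstructions. Consider, on $X=L^2((0,1),\C^n)$, the system
\begin{equation}\label{interval}
\partial_tx+\Lambda(u)\partial_yx=M(y)x+Bu,\qquad x(t,0)\in L_0,\quad x(t,1)\in L_1.
\end{equation}
Here $\Lambda(u)=\Lambda_0+\sum_{r\ge1}u_r\Lambda_r$, the $\Lambda_r$ are constant real symmetric matrices, and $M$ is real and smooth on $[0,1]$. The subspaces $L_0,L_1\subset\C^n$ satisfy $\dim L_0+\dim L_1=n$. Inputs are piecewise constant with $|u|\le\bar u$, where $\bar u>0$. We assume that for these values $\Lambda(u)$ is negative definite on $L_0$ and positive definite on $L_1$.

Then $\Lambda(u)$ is invertible. Each $A(u)=-\Lambda(u)\partial_y+M$ generates a $C_0$-semigroup, and the common domain consists of the functions in $X_1$ that satisfy the boundary conditions \cite[Chapter~7]{JaZ12}.

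\begin{theorem}\label{thm:interval}
In this setting, let the symbols $\xi\Lambda_r$ satisfy Assumption~\ref{ass} with $\F=\R$. System \eqref{interval} is iISS if and only if $A_0=A(0)$ has no eigenvalue with $\re\lambda\ge0$ and for every $y\in[0,1]$ there is $p\in\R$ such that
\begin{equation}\label{pointwise}
\ip{(p\Lambda_0+M(y))v}{v}<0\quad\text{for all real unit eigenvectors }v\text{ of }\Lambda_0.
\end{equation}
\end{theorem}

For $\Lambda_0=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with distinct entries, the second condition reads
\[
\frac{M_{ii}(y)}{\lambda_i}+\frac{M_{jj}(y)}{|\lambda_j|}<0\qquad\text{whenever }\lambda_i>0>\lambda_j\text{ and }y\in[0,1].
\]

\begin{proof}
The eigenvalue condition is clearly necessary. Suppose that no $p$ satisfies \eqref{pointwise} at some $y_0\in[0,1]$. Then the compact convex hull of the points $(\ip{\Lambda_0v}{v},\ip{M(y_0)v}{v})\in\R^2$ meets $\{0\}\times\R_+$, since otherwise strict separation would provide $p$. Thus some convex combination $\rho$ of the matrices $vv^*$ has $\tr(\rho\Lambda_0)=0$ and $\tr(\rho M(y_0))\ge0$. It defines a standing ray with rate $\tr(\rho M(y))$ over each $y\in(0,1)$. Letting $y\to y_0$ in Theorem~\ref{thm:nogo} shows that \eqref{interval} is not iISS.

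Conversely, let both conditions hold. A partition of unity gives a smooth function $p(y)$ satisfying \eqref{pointwise}. Let $\Pi_\lambda$ be the spectral projections of $\Lambda_0$, and put
\[
q(y)=\exp\Big(2\int_0^yp\Big),\qquad N=q'\Lambda_0+q(M+M^*),\qquad Y=\sum_{\lambda\ne\lambda'}\frac{\Pi_\lambda N\Pi_{\lambda'}}{\lambda-\lambda'}.
\]
Then $N+[Y,\Lambda_0]=\sum_\lambda\Pi_\lambda N\Pi_\lambda<0$. With $(Jx)(y)=\int_0^yx$, the form
\[
V_0(x)=\ip{qx}{x}+\re\ip{Yx}{Jx}+k\|Jx\|^2
\]
is coercive for large $k$.

Write $|x|_b^2=|x(0)|^2+|x(1)|^2$, and differentiate $V_0$ along a classical solution of $\dot x=A(u)x$. Integration by parts produces three groups of terms. The first is the boundary term $-[q\ip{\Lambda(u)x}{x}]_0^1$, which is at most a fixed negative multiple of $|x|_b^2$. The second is
\[
\big\langle\big(q'\Lambda(u)+q(M+M^*)+[Y,\Lambda(u)]\big)x,x\big\rangle.
\]
The remaining terms are bounded by $C(\|x\|+|x|_b)\|K_0x\|$, where $K_0$ is the compact operator $x\mapsto(Jx,\,JMx,\,\int_0^1x,\,\int_0^1Yx)$.

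Approximate $K_0$ in norm by its compositions with the orthogonal projections onto finite-dimensional subspaces of the domain of $A_0^*$. Young's inequality then gives
\[
\dot V_0\le-2c_0(\|x\|^2+|x|_b^2)+\|Kx\|^2+C|u|\|x\|^2,
\]
where $c_0>0$ and $K$ is a multiple of one such projection. As in Step~2 of the proof of Theorem~\ref{thm:lyap}, $e^{tA_0}$ is exponentially stable.

Define $P_1$ by \eqref{P1}. It maps $X$ boundedly into the domain of $A_0^*$, which embeds in $X_1$ because $\Lambda_0$ is invertible. Hence $|\ip{P_1x}{\Lambda_r\partial_yx}|\le C\|x\|(\|x\|+|x|_b)$. For $V(x)=V_0(x)+\ip{P_1x}{x}$ and $|u|\le\bar u$ we obtain
\[
\dot V\le-c_0\|x\|^2-2c_0|x|_b^2+C|u|\|x\|(\|x\|+|x|_b)\le-cV+\kappa|u|V.
\]
By density, \eqref{rate} holds with some $\omega<0$. With $\eta=\int_0^t|u|$, variation of constants gives $\|x(t)\|\le Ce^{\kappa\eta}(e^{\omega t}\|x_0\|+\eta)$. This implies \eqref{iiss}, since $e^{\kappa\eta}r\le r+r^2+(e^{\kappa\eta}-1)^2$ for $r\ge0$.
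\end{proof}

\section{An example}\label{sec:example}

Let $a$ be a smooth real function and let $c\ge0$, $c\ne1$. We consider two waves in a medium which moves with velocity $c$:
\begin{equation}\label{example}
\partial_tx+\begin{pmatrix}c+1&u(t)\\u(t)&c-1\end{pmatrix}\partial_yx=-a(y)x.
\end{equation}
Assumption~\ref{ass} holds by Remark~\ref{rem:ass}.

First let $y\in\R/\mathbb Z$ and put $\bar a=\int_0^1a$. For $u=0$, integration along characteristics shows that the growth bound and the real parts of all eigenvalues equal $-\bar a$. So the undisturbed system is exponentially stable exactly when $\bar a>0$. For $c=0$ the same is true for every constant input, because the speeds are then $\pm\sqrt{1+u^2}$.

If $c<1$, the matrix $\rho=\frac12\operatorname{diag}(1-c,1+c)$ defines a standing ray with rate $-a(y)$ over every point $y$. Together with the choice $\psi=0$ in \eqref{gamma}, this gives $\gamma=-\min a$. Thus
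\[
\eqref{example}\text{ is iISS}\quad\Longleftrightarrow\quad\min a>0.
\]
If $\bar a>0>\min a$, Theorem~\ref{thm:rate} gives an arbitrarily small smooth integrable input which changes the Lyapunov exponent of generic solutions from $-\bar a<0$ to $-\min a>0$.

If $c>1$, no ray can stand still, but a ray can choose the slow mode where $a<0$ and the fast one where $a>0$. By \eqref{gamma}, $\gamma<0$ exactly when some periodic $\psi$ satisfies $\psi'<\min_\pm a/(c\pm1)$. This means that the right-hand side has positive integral. With $a_\pm=\max\{\pm a,0\}$ we obtain
\[
\eqref{example}\text{ is iISS}\quad\Longleftrightarrow\quad(c-1)\int_0^1a_+>(c+1)\int_0^1a_-.
\]

Now take $y\in(0,1)$, $c<1$, and the absorbing boundary conditions $x_1(t,0)=x_2(t,1)=0$. They satisfy the hypotheses of Theorem~\ref{thm:interval} for every $\bar u$. All undisturbed solutions vanish after a fixed finite time, whatever $a$ is. Nevertheless the system is iISS only if $\min a>0$, and this condition is also sufficient. For $a=0$ the norm of the state does not increase under any input, and iISS still fails. By Theorem~\ref{thm:nogo}, it then fails for every other boundary feedback as well.

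\section{Conclusion}\label{sec:conclusion}

For bilinear symmetric hyperbolic systems on a compact manifold without boundary that satisfy Assumption~\ref{ass}, Sontag's eigenvalue condition must be supplemented by exactly one further condition: uniform exponential decay along switched rays. Whenever such a system is iISS, it has a Lyapunov function of the same form as in finite dimensions.

Part (a) of the assumption cannot simply be omitted, as \eqref{example} with the input term deleted shows. We do not know whether part (b) is needed when the Lie algebra condition holds everywhere. For domains with boundary in dimension two or more, we have proved only a necessary condition. Finally, the destabilizing inputs constructed here oscillate rapidly, and our necessity results do not cover inputs with a prescribed bound on the derivative.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:rays}}\label{app:rays}

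For $f\in C(\E,\R)$ put
\[
p(f)=\inf_\psi\max_\E\big(f+\ip{\{H_0,\psi\}v}{v}\big).
\]
Evaluating at a critical point of $\psi$, and then choosing $\psi=0$, we see that $\min f\le p(f)\le\max f$. In particular $\gamma=p(g)$ is finite, where $g(z,v)=\ip{D_0(z)v}{v}$.

Choose $\psi$ for which the maximum in \eqref{gamma} is at most $\gamma+\eps$. Along any switched ray, $\frac d{dt}\psi(z)+\tr(\rho D_0(z))\le\gamma+\eps$. This proves the upper bound, with $C_\eps=2\max|\psi|$.

The functional $p$ is sublinear. By the Hahn--Banach theorem, there is a linear functional below $p$ which takes the value $\gamma$ at $g$. Since it is bounded by $\max f$, it is given by a probability measure on $\E$. It annihilates each function $\ip{\{H_0,\psi\}v}{v}$, because $p$ is nonpositive on this function and on its negative.

Let $\nu$ be the marginal of this measure on $S$, and let $\bar\rho(z)$ be the conditional mean of $vv^*$. Then $\bar\rho(z)\in\conv\{vv^*:(z,v)\in\E\}$ for $\nu$-almost every $z$. Embed $S$ in a Euclidean space. The bounded Borel vector field $b(z)=\Xi(z)\bar\rho(z)$ satisfies $\operatorname{div}(b\nu)=0$ there, and $\int\tr(\bar\rho D_0)\,d\nu=\gamma$.

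We now apply the superposition principle \cite[Theorem~8.2.1]{AGS08}, which has been used for wave propagation in \cite{BDL24}. For a bounded Borel field $b$ and a probability measure $\nu$ with $\operatorname{div}(b\nu)=0$, it provides a probability measure on the absolutely continuous solutions of $\dot z=b(z)$ on $[0,T]$ under which $z(t)$ has law $\nu$ for every $t$. Almost every such solution stays in $S$. By Fubini's theorem, almost every solution is a switched ray with $\rho(t)=\bar\rho(z(t))$, and the mean gain is $\gamma T$. Hence some switched ray has gain at least $\gamma T$.\qed

\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}

Distances on $S$ are measured in a Euclidean embedding. Eigenvectors of $H_0$ can be discontinuous at a crossing. The next lemma restores Lipschitz dependence by means of the input.

\begin{lemma}\label{lem:unfold}
Let Assumption~\ref{ass}(b) hold at the points of a compact set $S_0\subset S$. There are $C,\delta_0>0$ with the following property. If $(z,v)\in\E$, $z\in S_0$, $z'\in S$, $0<\delta\le\delta_0$ and $|z-z'|\le\delta$, then there are $u\in\R^m$ and a unit eigenvector $v'$ of $H(u,z')$ such that
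\[
|u|+|v'-v|\le C\delta.
\]
Its eigenvalue is simple and lies at distance at least $\delta/C$ from the other eigenvalues.
\end{lemma}

\begin{proof}
By compactness, it suffices to treat $z$ near a fixed $z_*\in S_0$. For $(u,z)$ near $(0,z_*)$, the spectrum of $H(u,z)$ splits into separated clusters, one for each eigenspace $E$ of $H_0(z_*)$. Consider the cluster to which $v$ belongs. Let $J(u,z)$ be the isometric factor in the polar decomposition of its spectral projection restricted to $E$. This is a smooth family of isometries from $E$ onto the spectral subspace, and $J(0,z_*)$ is the inclusion. Put $L=J^*HJ$.

Since $J^*J=I$ and $H_0(z_*)$ is scalar on $E$, the derivative $\partial_{u_r}L(0,z_*)$ is the compression of $H_r(z_*)$ to $E$. By (b), the map $(u,c)\mapsto L(u,z_*)+cI$ is a submersion at the origin. By the implicit function theorem, for $z'$ near $z_*$ and self-adjoint $L'$ near $L(0,z_*)$, the equation
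\[
L(u,z')+cI=L'
\]
has a solution with $|u|\le C|L'-L(0,z')|$.

Write $v=J(0,z)w$, where $L(0,z)w=\lambda w$. The restriction of $L(0,z)$ to $w^\perp$ has at most $n-1$ eigenvalues. So there is $\delta'\in[0,\delta]$ such that $\lambda+\delta'$ is at distance at least $\delta/(2n)$ from all of them. Solve the equation with $L'=L(0,z)+\delta'ww^*$, and take $v'=J(u,z')w$. The asserted bounds follow from the smoothness of $J$ and $L$.
\end{proof}

We now prove Lemma~\ref{lem:track}. By homogeneity, it is enough to construct $\zeta$ on $S$ with the projected flows and then lift it. Let $\delta>0$ be small. The constants below do not depend on $\delta$.

Divide $[0,T]$ into closed intervals $\mathcal I$ of length at most $\delta^3$. The mean of $\rho$ over $\mathcal I$ belongs to the convex hull of the compact set $\{vv^*:(z(s),v)\in\E,\ s\in\mathcal I\}$. It is thus a finite convex combination of such matrices. Subdivide $\mathcal I$ in the proportions of this combination. We obtain times $t_k$ and pairs $(z(s_k),w_k)\in\E$ with $|s_k-t_k|\le\delta^3$. The step function $\tilde\rho$, equal to $w_kw_k^*$ on $[t_k,t_{k+1})$, has the same integral as $\rho$ over each $\mathcal I$. Since $z$ is Lipschitz, for all $t\le T$ we have
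\begin{equation}\label{chatter}
\Big|\int_0^t\Xi(z)(\tilde\rho-\rho)\,ds\Big|+\Big|\int_0^t\tr\big((\tilde\rho-\rho)D_0(z)\big)\,ds\Big|\le C\delta^3.
\end{equation}

Put $\zeta(0)=z(0)$. Suppose that $\zeta(t_k)$ has been constructed and that
\[
\delta_k:=\delta+|\zeta(t_k)-z(s_k)|\le\delta_0.
\]
Apply Lemma~\ref{lem:unfold} with $S_0=z([0,T])$ to $(z(s_k),w_k)$, $z'=\zeta(t_k)$ and $\delta_k$. This gives $u^k$ and a simple eigenvalue $\lambda_k$ with spectral gap at least $\delta/C$. Continue $\zeta$ along the projected Hamiltonian flow of $\lambda_k$.

The velocity of this flow is the tangent vector $\psi\mapsto\ip{\{H(u^k,\cdot),\psi\}v_k}{v_k}$, which is uniformly bounded. So the point moves by $O(\delta^3)$ before time $t_{k+1}$. The eigenvalue therefore remains simple, and its eigenprojection changes by $O(\delta^2)$. On $[t_k,t_{k+1}]$ it follows that
\[
|u^k|+|v_kv_k^*-\tilde\rho|+|\dot\zeta-\Xi(z)\tilde\rho|\le C(\delta+|\zeta-z|).
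\]
With \eqref{chatter} and Gronwall's inequality, this yields $|\zeta-z|\le C\delta$ for as long as the construction has been carried out. For small $\delta$ the requirement $\delta_k\le\delta_0$ is thus always met, and the construction reaches $T$. The same estimates show that $|u^k|\le C\delta$ and that the gain differs from $G$ by at most $C\delta$.

Finally, fix a sufficiently small $\delta$, keep the times, inputs and eigenvalue branches, and vary $\zeta(0)$. Each map $\zeta(0)\mapsto\zeta(t_k)$ is a local diffeomorphism of $S$. The Lie algebra condition holds on an open dense subset of a neighborhood of the ray. An arbitrarily small change of $\zeta(0)$ therefore puts all the finitely many points $\zeta(t_k)$ in that subset, and it changes the curve and its gain arbitrarily little.\qed

\subsection{Proof of Proposition~\ref{prop:sym}}\label{app:sym}

Fix $z=(y_0,\xi_0)\in S$ and let $e_h$ be as in \eqref{coherent}. For constant $u$ and $v\in\C^n$, we have $\|hA(u)(e_hv)+ie_hH(u,z)v\|\to0$. By Duhamel's formula,
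\[
\big\|e^{hsA(u)}(e_hv)-e_he^{-isH(u,z)}v\big\|\to0,\qquad s\ge0.
\]
The same limit holds for finite products of such operators. The duration and the energy of the corresponding inputs tend to zero with $h$. So \eqref{iiss} shows that the semigroup generated by all the matrices $e^{-isH(u,z)}$, $s\ge0$, is bounded by $\beta(1,0)$.

Replacing $\xi_0$ by $-\xi_0$ shows that $e^{-isH(u,z)}$ is also bounded for $s\le0$, so its determinant has modulus one. The closure of the semigroup is therefore a compact subsemigroup of $GL_n(\C)$, and hence a compact group. It preserves a positive definite Hermitian form $\Sigma$, which means that
\[
\Sigma H_r(z)=H_r(z)^*\Sigma,\qquad r=0,\dots,m.
\]
If $\Sigma'$ is another Hermitian solution, then $\Sigma^{-1}\Sigma'$ commutes with all $H_r(z)$ and is scalar by Schur's lemma. This linear system for $\Sigma$ thus has a one-dimensional kernel at every $z$. Consequently the solution with trace one depends smoothly on $z$. Extend it homogeneously with degree zero.

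By G\r{a}rding's inequality, there is a coercive classical operator $F$ of order zero with principal symbol $\Sigma^{1/2}$. Its inverse is again classical of order zero. The principal symbol of $FA_rF^{-1}$ is $-i\Sigma^{1/2}H_r\Sigma^{-1/2}$, which is skew-Hermitian.\qed

\end{document}
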